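\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[round,authoryear]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{Assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}_N}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Cross-Validation of a Weighted Nadaraya-Watson Estimator Driven by Fractional Brownian Motion Selects the Hurst Index of the Covariate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel regression on irregularly sampled, persistent data needs a bandwidth $h=N^{-\alpha}$, and the usual way to choose it is cross-validation. We determine what cross-validation chooses when the covariate is a fractional Brownian motion of index $H_1>1/2$, the errors are increments of an independent one of index $H_2>1/2$, and both are sampled at renewal times. The leave-one-out choice is $\hat\alpha=H_1+O_P(1/\log N)$ for every regression function of H\"older order above $(1-H_1)/(2H_1)$. For the Gaussian kernel, $N^{H_1}\hat h$ converges to a constant that depends neither on the regression function, nor on the noise level, nor on the local time. This bandwidth loses a power of $N$ when $H_2<(1+H_1)/2$. It is rate optimal when $H_2=(1+H_1)/2$, and optimal including the constant when $H_2>(1+H_1)/2$. Stronger memory therefore removes the cost of overfitting. In the first regime we also find the critical length that a deleted block must exceed to repair the method.
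\end{abstract}

\section{Introduction}

The accuracy of the Nadaraya-Watson estimator is governed by its bandwidth, and serial dependence changes the way in which the bandwidth should be chosen. A basic model with dependence in both covariate and noise takes the covariate to be a fractional Brownian motion (fBm) and the errors to be increments of a second one. On a regular grid, models of this type were studied by \citet{BT} and \citet{STT}. \citet{RST} use the renewal times of \citet{ABFRT}, weight each observation by the gap that follows it, and give sufficient conditions on a deterministic exponent $\alpha$ for the consistency of this weighted Nadaraya-Watson (wN-W) estimator. Their conditions force $\alpha<1/2$. They compare bandwidths through in-sample residuals, and they report overfitting of an ice core record at $\alpha=0.8$.

In-sample residuals reward interpolation, and the standard correction is to leave each observation out of its own fit. This suggests a question: \emph{which exponent do the data select in this model, and does it overfit?}

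Earlier work points in two directions. Cross-validation is asymptotically optimal for independent data \citep{HM} and for recurrent Markov chains \citep{BCW}. It also gives a valid bandwidth under long-memory errors if the covariates are independent \citep{KL}. On the other hand, when the covariate is time itself, positively correlated noise is mistaken for signal \citep{Alt,Hart}. One then deletes blocks of neighbours \citep{CM}, a remedy analysed under long memory by \citet{HLP}. An fBm covariate lies between these cases. Only a vanishing fraction of the spatial neighbours of an observation are its immediate neighbours in time, but that fraction turns out to decide the outcome. To our knowledge, no earlier result identifies the cross-validated bandwidth for a nonstationary covariate with long-memory errors.

We prove that the selected bandwidth has exact order $N^{-H_1}$, the size of one step of the covariate. It thus lies far outside the region of \citet{RST}. The resulting estimator is nevertheless consistent, and it is rate optimal among bandwidths if and only if $H_2\ge(1+H_1)/2$. Below this threshold, deleting a short time window of length $b_N$ only moves the selected bandwidth to about $b_N^{H_1}$, and we find the length at which this stops. Above the threshold, the part of the criterion that selects the bandwidth is of smaller order than the risk, so comparing the criterion with the risk cannot locate it. We use instead an exact integration by parts for the residuals, together with a law of large numbers for the spatial spectrum of the noise. Reading bandwidth selection in the frequency domain is a classical idea in fixed design; see \citet{Chiu}.

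Section \ref{prelim} describes the model and the assumptions. Section \ref{main} states the theorems, followed by the propositions and lemmas on which they rest. Section \ref{proofs} contains the proofs. No result of \citet{RST} is used.

\section{Preliminaries}\label{prelim}

\subsection{The Model and Random Times}

Let $X=B^{H_1}$ and $B^{H_2}$ be standard two-sided fBms with $1/2<H_1,H_2<1$, and let $(\xi_i)_{i\in\mathbb Z}$ be i.i.d.\ positive variables. These three objects are independent. Put $T_0=0$, $T_{i+1}=T_i+\xi_i$, $\tau_i=T_i/N$, $\Delta_i=\xi_i/N$ and $N(1)=\max\{i:\tau_i\le1\}$. For $0\le i<N(1)$ we observe $\Delta_i$, $x_i=X_{\tau_i}$ and
\[
Y_i=r(x_i)+\epsilon_i,\qquad \epsilon_i=\sigma N^{H_2}\big(B^{H_2}_{\tau_{i+1}}-B^{H_2}_{\tau_i}\big),\qquad\sigma>0 .
\]
Sums with no stated range run over these indices. Let $\cD$ be the $\sigma$-field generated by $X$ and the gaps. Let $L(t,x)$ be the jointly continuous local time of $X$ \citep[see][]{GH}, and let $L(x)=L(1,x)$.

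For a function $F$ we write $F_h(x)=F(x/h)/h$, $F_h'=(F')_h$ and $\wh F(\omega)=\int e^{i\omega x}F(x)dx$. Define the measures
\[
\mu=\sum_i\Delta_i\delta_{x_i},\qquad \nu=\sum_i\Delta_i\epsilon_i\delta_{x_i},\qquad \zeta=r\mu+\nu .
\]
The wN-W estimator is $\hat r_h=(K_h*\zeta)/D_h$, where $D_h=K_h*\mu$.

\subsection{The Noise Structure}

Given $\cD$, the errors are centered Gaussian with covariances
\begin{equation}\label{Gamma}
\Gamma_{ij}=\sigma^2H_2(2H_2-1)\int_{T_i}^{T_{i+1}}\!\!\int_{T_j}^{T_{j+1}}|s-t|^{2H_2-2}ds\,dt,\qquad 0<\Gamma_{ij}\le\sigma^2(\xi_i\xi_j)^{H_2}.
\end{equation}
At the scale of one step of $X$, the measure $\nu$ has spectrum $S=s_0+G$, where
\[
s_0=\sigma^2\E\big[\xi_0^{2+2H_2}\big],\qquad G(\omega)=2\sum_{k\ge1}\E\Big[\xi_0\xi_k\Gamma_{0k}\,e^{-\omega^2T_k^{2H_1}/2}\Big].
\]
We shall use the notation
\[
\theta=\frac{2H_2-1}{H_1}\in(0,2),\qquad \ell=N^{-H_1},\qquad \rho=N^{2H_2-2},\qquad \lambda=\frac1{N\ell}=\rho\,\ell^{\theta-1}.
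\]
Thus $\theta<1$ means $H_2<(1+H_1)/2$. Let $v(h)$ equal $\rho h^{\theta-1}$ if $\theta<1$, $\rho\log N$ if $\theta=1$, and $\rho$ if $\theta>1$.

\subsection{Assumptions}

\begin{Assum}[Kernel and regression function]\label{A1}
$K$ is the standard Gaussian density or the quartic kernel $\frac{15}{16}(1-x^2)_+^2$. The function $r$ is locally $\gamma$-H\"older, with $(1-H_1)/(2H_1)<\gamma\le1$.
\end{Assum}

Every $\gamma\in[1/2,1]$ is allowed. The condition says that $\ell^{2\gamma}=o(\lambda)$. Note also that $\ell=o(\lambda)$. When $\theta<1$, the equation $h^{2\gamma}=v(h)$ is solved by $h=N^{-\alpha_*}$, where
\[
\alpha_*=\frac{2-2H_2}{2\gamma+1-\theta}.
\]
Since $v(\ell)=\lambda$ in that case, we have $\alpha_*<H_1$ and $2\gamma\alpha_*>1-H_1$.

\begin{Assum}[Renewal times]\label{A2}
The law of $\xi_0$ does not depend on $N$, has mean one, and has finite moments of all positive orders.
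\end{Assum}

This covers Poisson sampling and the regular grid. It is the boundary case $a=2$, $b=4$ of the moment scaling in \citet{RST}. No inverse moments are required.

\begin{Assum}[Weight and search range]\label{A3}
The weight is $w=\chi^2$, where $\chi\in C^1$ has compact support $J$ and $\int w=1$. Bandwidths range over $\cH=[N^{-\alpha_1},N^{-\alpha_0}]$, where $0<\alpha_0<H_1<\alpha_1<1$. If $\theta<1$, we take $\alpha_0<\alpha_*$.
\end{Assum}

Statements involving $w$ or $J$ are made on the event $\Omega_w=\{\min_JL>0\}$, where the covariate has explored the region of interest. The symbols $O_P$ and $o_P$ are uniform in $h$ over the range in question, and $A\gtrsim_PB$ means $B=O_P(A)$. The letters $c,C$ denote positive constants.

\begin{rem}
$\PP(\Omega_w)\to1$ as $J$ shrinks to the origin. Indeed, the event $\{L(t,0)>0\text{ for all }t>0\}$ has probability $\PP(L(0)>0)>0$ by scaling. It is invariant under the ergodic scaling flow of $X$, so it has probability one.
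\end{rem}

\section{Main Results}\label{main}

Let $\hat r_{h,-i}$ be the estimator computed without observation $i$. We give the residuals the same gap weights as the estimator:
\[
\CV(h)=\sum_i\Delta_i\,w(x_i)\big(Y_i-\hat r_{h,-i}(x_i)\big)^2 .
\]
We set $\CV(h)=\infty$ if a required denominator vanishes. By Lemma \ref{lem:lln}, the probability that this happens for some $h\in\cH$ tends to zero. Let $\hat h=N^{-\hat\alpha}$ be a measurable minimizer over $\cH$. Define
\[
\Phi(u)=\frac{s_0\|K\|_2^2}{u}+\frac1{2\pi}\int\big(1-\wh K(u\omega)\big)^2G(\omega)\,d\omega,\qquad \Phi(\infty)=\frac1{2\pi}\int G\in(0,\infty].
\]

\begin{thm}\label{thm:band}
Under Assumptions \ref{A1}--\ref{A3}, the set $\mathcal U$ of minimizers of $\Phi$ is a nonempty compact subset of $(0,\infty)$. In probability,
\begin{equation}\label{limit}
N^{1-H_1}\big(\CV(uN^{-H_1})-\CV(N^{-H_1})\big)\longrightarrow\Phi(u)-\Phi(1)
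\end{equation}
locally uniformly in $u>0$, and $\operatorname{dist}(N^{H_1}\hat h,\mathcal U)\to0$. In particular,
\[
\hat\alpha=H_1+O_P(1/\log N).
\]
For the Gaussian kernel, $\mathcal U$ is a single point $u_*$, and $N^{H_1}\hat h\to u_*$ in probability.
\end{thm}

The set $\mathcal U$ depends only on $H_1$, $H_2$, $K$ and the law of the gaps. The function $\Phi$ is the mean squared error made in smoothing a signal of spectrum $G$ observed in white noise of level $s_0$. Cross-validation therefore tunes the estimator to recover the correlated part of the noise.

To measure the cost, consider the error along the path and its conditional mean,
\[
\cL(h)=\int_0^1w(X_t)\big(\hat r_h(X_t)-r(X_t)\big)^2dt,\qquad \cR(h)=\E[\cL(h)\mid\cD].
\]
By $\cR(\hat h)$ we mean the function $\cR$ evaluated at $\hat h$.

\begin{thm}\label{thm:risk}
Let Assumptions \ref{A1}--\ref{A3} hold.
\begin{enumerate}
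\item[(i)] If $H_2<(1+H_1)/2$, then, with $\hat u=N^{H_1}\hat h$,
\[
N^{1-H_1}\cL(\hat h)=\frac1{2\pi}\int\wh K(\hat u\omega)^2S(\omega)\,d\omega+o_P(1),
\]
whereas $\cL(N^{-\alpha_*})$ and $\cR(N^{-\alpha_*})$ are $O_P(N^{-2\gamma\alpha_*})$. Both $\cL(\hat h)/\min_{\cH}\cL$ and $\cR(\hat h)/\min_{\cH}\cR$ exceed a positive power of $N$ with probability tending to one.
\item[(ii)] If $H_2=(1+H_1)/2$, then $\cR(\hat h)$ and $\min_{\cH}\cR$ both have exact order $N^{H_1-1}\log N$ in probability.
\item[(iii)] If $H_2>(1+H_1)/2$, then both have exact order $N^{2H_2-2}$, and $\cR(\hat h)/\min_{\cH}\cR\to1$ in probability.
\end{enumerate}
\end{thm}

The order in (iii) is the variance of the mean of the errors, a floor that is familiar for independent covariates \citep{Yang}.

In case (i) it is natural to delete more observations. Let $b_N\to0$, with $b_N=N^{-\beta+o(1)}$ and $0\le\beta<1$. Let $\tilde r_{h,i}$ be the wN-W estimate at $x_i$ computed from the observations $j$ with $|\tau_j-\tau_i|>b_N$. Put
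\[
\wt{\CV}(h)=\sum_i\Delta_iw(x_i)(Y_i-\tilde r_{h,i})^2,\qquad \wt\cL(h)=\sum_i\Delta_iw(x_i)(\tilde r_{h,i}-r(x_i))^2 ,
\]
and let $\tilde h$ minimize $\wt\CV$ over the powers of $2$ in $\cH$.

\begin{thm}\label{thm:block}
Let Assumptions \ref{A1}--\ref{A3} hold, with $K$ Gaussian and $H_2<(1+H_1)/2$.
\begin{enumerate}
\item[(i)] If $\beta>\alpha_*/H_1$, then $\tilde h=N^{-\beta H_1+o_P(1)}$ and $\wt\cL(\tilde h)=N^{-2\gamma\alpha_*+(1-\theta)(\beta H_1-\alpha_*)+o_P(1)}$.
\item[(ii)] If $\beta<\alpha_*/H_1$, then $\wt\cL(\tilde h)=O_P(N^{-2\gamma\alpha_*})$.
\end{enumerate}
\end{thm}

The critical length $N^{-\alpha_*/H_1}$ is the time that $X$ needs to move by $N^{-\alpha_*}$. The choice $b_N=1/\log N$ always falls under (ii), and it requires no knowledge of $H_1$, $H_2$ or $\gamma$. The boundary case $\beta=\alpha_*/H_1$ is not treated.

Theorem \ref{thm:band} follows from two propositions, one for small and one for large bandwidths.

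\begin{prop}\label{prop:small}
Fix $A<\infty$. Uniformly over $h=u\ell\in\cH$ with $u\le A$,
\[
Nh^2\,\CV'(h)=u^2\Phi'(u)+o_P(1).
\]
\end{prop}

\begin{prop}\label{prop:large}
Let $U_N\to\infty$ and $a<\Phi(\infty)$. With probability tending to one, every $h\in\cH$ with $h\ge U_N\ell$ satisfies $\CV(h)-\CV(\ell)\ge\lambda(a-\Phi(1))$.
\end{prop}

The proofs use four lemmas. By Assumption \ref{A2} there is a sequence $m_N\to\infty$, $m_N=N^{o(1)}$, for which the event $\mathcal A_N=\{N(1)\le2N,\ \max_{0\le i\le2N}\xi_i\le m_N\}$ has probability tending to one. We work on this event and write $\E'[\,\cdot\,]=\E[\,\cdot\,\one_{\mathcal A_N}]$.

Let $\cK$ be the class of functions of bounded variation with $|F(x)|\le Ce^{-c|x|}$, and let $\cK_0$ consist of those with integral zero. Put
\[
\dot K=-(xK)',\qquad \bar K(x)=\one_{\{x\ge0\}}-\int_{-\infty}^xK .
\]
For both kernels, $K$ and $\dot K$ are Lipschitz, the functions $K',\dot K,\dot K',\bar K$ belong to $\cK_0$, and $|\wh K(\omega)|\le C/(1+\omega^2)$. Moreover $h\partial_hK_h=\dot K_h$.

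\begin{lem}\label{lem:spec}
We have $G(0)=\infty$, $G(\omega)\le C|\omega|^{-\theta}$ for $|\omega|\le1$, and $G(\omega)\le C|\omega|^{-3/2}$ for $|\omega|\ge1$. Furthermore,
\[
\E'|\wh\nu(\omega)|^2\le\frac CN+\frac{C\rho}{(1+|\omega|)^{\theta}}\le\frac CN\big(1+|\ell\omega|^{-\theta}\big),\qquad \E'|\wh\mu(\omega)|^2\le\frac CN\big(1+|\ell\omega|^{-1/H_1}\big).
\]
The last bound also holds for the measure $\sum_i\Delta_i\xi_i\delta_{x_i}$.
\end{lem}

\begin{lem}\label{lem:lln}
(a) For $F\in\cK$ and any $b_N\to0$, uniformly in $h\in\cH$, $x\in\mathbb R$ and $s\in[0,1]$,
\[
F_h*\mu(x)=L(x)\int F+o_P(1),\qquad \sum_{i:\,|\tau_i-s|\le b_N}\Delta_i|F_h(x-x_i)|=o_P(1).
\]
(b) Let $(U_i)$ be the shifts of a fixed integrable function of the sequence $(\xi_i,(x_{i+1}-x_i)/\ell,\epsilon_i)_{i\in\mathbb Z}$. Then $N^{-1}\sum_iU_i\delta_{\tau_i}\to\E[U_0]\,dt$ weakly on $[0,1]$, in probability. Hence $N^{-1}\sum_i\varphi(x_i)U_i\to\E[U_0]\int\varphi L$ in probability for every random continuous $\varphi$ not depending on $N$.

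\noindent(c) Uniformly in $h\in\cH$, $\ \sup_J\big(|\hat r_h-r|+|h\partial_h\hat r_h|\big)=O_P(N^{-c})$.
\end{lem}

On a regular grid, a uniform law of type (a) is due to \citet{Duffy}. Our proof for renewal times follows his plan of bracketing, recentering and martingale bounds.

\begin{lem}\label{lem:energy}
Let $F,\wt F\in\cK_0$, or let $F,\wt F\in\cK$ and $\theta<1$. Let $\varphi$ be a random continuous function with compact support, not depending on $N$. Fix $A<\infty$. Uniformly over $h=u\ell\in\cH$ with $u\le A$,
\[
Nh\int\varphi\,(F_h*\nu)(\wt F_h*\nu)=\Big(\int\varphi L\Big)\frac1{2\pi}\int\wh F(\omega)\,\overline{\wh{\wt F}(\omega)}\,S(\omega/u)\,d\omega+o_P(1),
\]
and $Nh\|F_h*\nu\|_2^2=O_P(1)$. If $F\in\cK_0$, then also $Nh\|F_h*\mu\|_2^2=O_P(\log N)$.
\end{lem}

\begin{lem}\label{lem:lower}
Let $J_0\subset\{w>0\}$ be a compact interval of positive length, and put $\bar\ell=(m_N/N)^{H_1}$. Uniformly in $h\in\cH$,
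\[
W(h):=\frac1h\sum_{j,k}\Delta_j\Delta_k\Gamma_{jk}\,\one\{x_j,x_k\in J_0,\ |x_j-x_k|\le h\}\gtrsim_Pv(h\vee\bar\ell).
\]
\end{lem}

\section{Proofs of Lemmas, Propositions and Main Theorems}\label{proofs}

\subsection*{Proof of Lemma \ref{lem:spec}}
\begin{proof}
The event $\{\xi_1+\dots+\xi_{k-1}\ge k/4\}$ is independent of $(\xi_0,\xi_k)$, and it fails with probability at most $Ce^{-ck}$. On this event, $T_k\ge k/4$ and $\Gamma_{0k}\le C\xi_0\xi_kk^{2H_2-2}$. Off it, we use $T_k\ge\xi_0$ and the upper bound in \eqref{Gamma}. For any nonincreasing $\psi\ge0$ we obtain
\begin{equation}\label{lag}
\E[\xi_0\xi_k\Gamma_{0k}\psi(T_k)]\le Ck^{2H_2-2}\psi(k/4)+Ce^{-ck}\,\E[\xi_0^{1+H_2}\psi(\xi_0)].
\end{equation}
Take $\psi(t)=e^{-\omega^2t^{2H_1}/2}$ and sum over $k\ge1$. The first terms sum to at most $C|\omega|^{-\theta}$, and to at most $Ce^{-c\omega^2}$ if $|\omega|\ge1$. The second terms sum to at most $C(1\wedge|\omega|^{-3/2})$, because $1+H_2>3H_1/2$. This gives the upper bounds on $G$. Next, $\E[\xi_0\xi_k\Gamma_{0k}]\ge c\,\E[\xi_0^2\xi_k^2T_{k+1}^{2H_2-2}]\ge ck^{2H_2-2}$, so $G(0)=\infty$.

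Given the gaps, $|\wh\nu(\omega)|^2$ has mean
\begin{equation}\label{period}
N^{-2}\sum_{i,j}\xi_i\xi_j\Gamma_{ij}\,e^{-\ell^2\omega^2|T_i-T_j|^{2H_1}/2}.
\end{equation}
All terms are positive, so we may extend the sum to $0\le i,j<2N$. Hence $\E'|\wh\nu(\omega)|^2\le2S(\ell\omega)/N\le C/N+C\rho|\omega|^{-\theta}$. Taking $\psi=1$ in \eqref{lag} and summing over $k\le2N$ also gives $\E'|\wh\nu(\omega)|^2\le C\rho$. The other two measures are treated in the same way, using
\[
\sum_{k\ge0}\E[\xi_0^q\xi_k^q\psi(T_k)]\le C+C\sum_{k\ge1}\psi(k/4)\le C(1+|\omega|^{-1/H_1}),\qquad q=1,2.\qedhere
\]
\end{proof}

\subsection*{Proof of Lemma \ref{lem:lln}}
\begin{proof}
(a) We show that for fixed $0\le s<t\le1$, uniformly in $x$ and $h$,
\begin{equation}\label{sub}
\sum_{i:\,s\le\tau_i<t}\Delta_iF_h(x-x_i)=\big(L(t,x)-L(s,x)\big)\int F+o_P(1).
\end{equation}
The first claim is the case $[0,1)$. The second follows by applying \eqref{sub} to $|F|$ on a fine partition, since $L(\cdot,\cdot)$ is uniformly continuous. Every $F\in\cK$ lies between two Lipschitz members of $\cK$ with arbitrarily close integrals, so we may assume that $F$ is Lipschitz.

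Put $h_0=N^{-(\alpha_0\wedge1/5)}$. For $h=h_0$, H\"older continuity of $X$ shows that the sum differs from $\int_s^tF_{h_0}(x-X_y)dy$ by $O_P(h_0^{-2}N^{-1/2})$. The occupation formula then gives \eqref{sub} at $h_0$. It remains to bound $\sum_{s\le\tau_i<t}\Delta_ig(x_i)$, where $g=F_h(x-\cdot)-F_{h_0}(x-\cdot)$. This function satisfies
\[
\int g=0,\qquad\|g\|_1\le C,\qquad\|g\|_\infty\le CN^{\alpha_1},\qquad\int|y-x||g(y)|\,dy\le Ch_0 .
\]
Condition on the gaps, and let $(\mathcal F_y)_{y\ge0}$ be the natural filtration of $(X_y)_{y\ge 0}$. Given $\mathcal F_y$, the variable $X_{y+z}$ is Gaussian with variance at least $cz^{2H_1}$, by the moving average representation of fBm. Let $t_0=h_0^{1/3}$. Let $V_n$ be the part of the sum with $\tau_i\in[nt_0,(n+1)t_0)$, and let $\bar V_n$ be the same sum with $|g|$ in place of $g$.

For $\tau_j\ge y$ we have $\E[|g(x_j)|\mid\mathcal F_y]\le\psi(\tau_j-y)$, where $\psi(z)=C\min(N^{\alpha_1},z^{-H_1})$. A left Riemann sum of $\psi$ exceeds its integral by at most $\psi(0)m_N/N$. Expanding a $p$-th power and conditioning successively on the ordered times, we get for every integer $p\geq 2$
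\[
\|\bar V_n\|_{L^p}\le C_p\big(t_0^{1-H_1}+m_NN^{\alpha_1-1}\big)\le C_pN^{-c},\qquad\Big\|\sum_n\bar V_n\Big\|_{L^p}\le C_p .
\]
This disposes of $V_0$. For $n\ge1$, the conditional density of each $x_i$ in $V_n$ given $\mathcal F_{(n-1)t_0}$ has derivative at most $Ct_0^{-2H_1}$. Since $\int g=0$,
\[
\sum_{n\ge1}\big|\E[V_n\mid\mathcal F_{(n-1)t_0}]\big|\le Ch_0t_0^{-2H_1}\le Ch_0^{1/3}.
\]
The variables $V_n-\E[V_n\mid\mathcal F_{(n-1)t_0}]$ with $n$ of fixed parity are martingale differences. We apply Burkholder's inequality and the inequality $\|(\sum\E[V_n|\mathcal G_n]^2)^{1/2}\|_{L^p}\le C_p\|(\sum V_n^2)^{1/2}\|_{L^p}$ of \citet{Stein}, valid for any filtration $(\mathcal G_n)$ and $1<p<\infty$. The $L^p$ norm of the sum of these differences is thus at most
\[
C_p\big\|\max_n\bar V_n\big\|_{L^p}^{1/2}\,\Big\|\sum_n\bar V_n\Big\|_{L^p}^{1/2}\le C_pN^{(1/p-c)/2}.
\]
As $p$ is arbitrary, the sums are uniformly small on any set of polynomially many pairs $(x,h)$. On $\{\sup_{[0,1]}|X|\le N/2\}$ they are negligible for $|x|>N$, and they are Lipschitz in $(x,h)$ with constant $N^C$ for $|x|\le N$. This proves \eqref{sub}.

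(b) The sequence is stationary, and by self-similarity its law does not depend on $N$. Take two finite windows of indices and let their distance grow. Their gaps are independent. Given all the gaps, the other coordinates form two jointly Gaussian vectors. The covariance of each depends only on the gaps in its own window, and the cross-covariances tend to zero in probability. The joint characteristic function therefore factorizes in the limit, so the sequence is mixing. Birkhoff's theorem and $T_n/n\to1$ give $N^{-1}\sum_{\tau_i<t}U_i^\pm\to t\,\E U_0^\pm$ in probability, for each $t\le1$. This is the weak convergence. To conclude, integrate the continuous function $t\mapsto\varphi(X_t)$.

(c) Let $F\in\cK$. By H\"older continuity of $r$ and part (a), applied to an exponential majorant of $|y|^\gamma|F(y)|$, we have $F_h*(r\mu)-r\,F_h*\mu=O_P(h^\gamma)$ uniformly on $J$. Define $R_h^F=F_h*\zeta-\hat r_h\,F_h*\mu$. Then, uniformly on $J$,
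\begin{equation}\label{split}
\hat r_h-r=\frac{K_h*\nu}{D_h}+O_P(h^\gamma),\qquad R_h^F=F_h*\nu+(r-\hat r_h)F_h*\mu+O_P(h^\gamma),
\end{equation}
with $\cD$-measurable remainders. Direct differentiation gives
\begin{equation}\label{deriv}
h\,\partial_x\hat r_h=R_h^{K'}/D_h,\qquad h\,\partial_h\hat r_h=R_h^{\dot K}/D_h .
\end{equation}
It therefore suffices to show that $\sup_{h}\sup_J|F_h*\nu|=O_P(N^{-c})$ for $F=K$ and $F=\dot K$. Put $q=\sqrt{Nh}$ and separate the pairs with $|T_i-T_j|\le q$ from the others. By \eqref{Gamma} and (a),
\[
\operatorname{Var}\big(F_h*\nu(x)\mid\cD\big)\le O_P(m_N^2)\Big(\frac q{Nh}+q^{2H_2-2}\Big)=O_P(N^{-c})
\]
uniformly in $x$ and $h$. The Gaussian tail bound on a polynomially fine net and the Lipschitz property of $F$ finish the proof.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:energy}}
\begin{proof}
By polarization we take $\wt F=F$. It suffices to treat deterministic, bounded, Lipschitz $\varphi$. Indeed, $\varphi=1$ gives the bound on $\|F_h*\nu\|_2$, and a random $\varphi$ can then be approximated uniformly by members of a countable family. Put $Q(h)=Nh\int\varphi\,(F_h*\nu)^2$. Constants may depend on $A$.

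\medskip\noindent\textbf{I. Continuity in $h$.}
We have $|\wh F|\le CF^*$, where $F^*(\omega)=|\omega|\wedge|\omega|^{-1}$ if $F\in\cK_0$, and $F^*(\omega)=1\wedge|\omega|^{-1}$ otherwise. If $\Psi$ ranges over a family of functions with $|\wh\Psi|\le\phi$, Plancherel's formula and Lemma \ref{lem:spec} give
\begin{equation}\label{env}
\E'\sup_\Psi Nh\|\Psi_h*\nu\|_2^2\le C\int\phi(\omega)^2(1+|\omega|^{-\theta})\,d\omega .
\end{equation}
For the family $\sqrt sF_s$, $1\le s\le2$, we may take $\phi=CF^*$, and the integral is finite. The same bound holds for $\mu$, with $1/H_1$ in place of $\theta$. Summing it over $O(\log N)$ dyadic intervals of bandwidths proves the last claim of the lemma.

For the differences $\sqrt sF_s-\sqrt{s'}F_{s'}$ with $|s-s'|\le\eta\le1$, we may take $\phi=C\eta F^*+C(\eta|\omega|\wedge|\omega|^{-1})$. The integral in \eqref{env} is then at most $C\eta^{1/2}$. By the Cauchy-Schwarz inequality,
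\begin{equation}\label{equi}
\E'\sup_{s,s'\in[1,2],\ |s-s'|\le\eta}|Q(sh)-Q(s'h)|\le C\eta^{1/4}.
\end{equation}

\noindent\textbf{II. Removal of the long-range part.}
Write $|t|^{2H_2-2}=c\int_0^\infty(1-|t|/y)_+\,y^{2H_2-3}dy$, and split the integral at $y=M\ge1$. Through \eqref{Gamma} this gives $\Gamma=\Gamma^{(1)}+\Gamma^{(2)}$, where $\Gamma^{(1)}$ comes from $y\le M$. Both matrices are positive semidefinite and have nonnegative entries, and
\[
\sum_{j\in\mathbb Z}\Gamma^{(1)}_{ij}\le CM\xi_i,\qquad\Gamma^{(1)}_{ij}=0\ \text{ if }T_j-T_{i+1}>M,\qquad\Gamma^{(2)}_{ij}\le CM^{2H_2-2}\xi_i\xi_j .
\]
After enlarging the probability space, we may write $\epsilon=\epsilon^{(1)}+\epsilon^{(2)}$, with summands that are, given $\cD$, independent centered Gaussian with these covariances. Define $\nu^{(1)}$, $\nu^{(2)}$ and $Q^{(1)}$ accordingly. By \eqref{period} and Lemma \ref{lem:spec},
\[
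\E'Nh\|F_h*\nu^{(2)}\|_2^2\le C\int(F^*)^2\min\big\{1+|\omega|^{-\theta},\ M^{2H_2-2}(1+|\omega|^{-1/H_1})\big\}d\omega\le CM^{-c}.
\]
For the last step, bound the minimum by a geometric mean with small weight on its second entry. Hence $\E'|Q(h)-Q^{(1)}(h)|\le CM^{-c}$.

\medskip\noindent\textbf{III. Concentration given the design.}
Assume that $Mh\le C\ell$. By Lemma \ref{lem:lln}(a), for the rest of this proof we may add to $\mathcal A_N$ the $\cD$-measurable condition $\sup_{h,x}|F|_h*\mu(x)\le m_N$. Give vectors the norm $|e|_\Delta^2=\sum_i\Delta_ie_i^2$. The map $e\mapsto\sum_i\Delta_ie_iF_h(\cdot-x_i)$ into $L^2(\mathbb R)$ has squared norm at most $\|F\|_1m_N$, by the Cauchy-Schwarz inequality. By Schur's test, the covariance operator of $\epsilon^{(1)}$ has norm at most $\max_i\sum_j\Delta_j\Gamma^{(1)}_{ij}\le CMm_N^2/N$. The conditional covariance operator $\Sigma$ of $\sqrt{Nh}\,F_h*\nu^{(1)}$ thus has norm at most $Cm_N^3\ell$. Now
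\[
\operatorname{Var}(Q^{(1)}(h)\mid\cD)\le2\|\varphi\|_\infty^2\|\Sigma\|\operatorname{tr}\Sigma,\qquad\E'\operatorname{tr}\Sigma\le C .
\]
So $Q^{(1)}(h)$ is within $CN^{-1/4}$, in $\E'$-mean, of its conditional expectation
\[
\frac1N\sum_{i,j}\xi_i\xi_j\Gamma^{(1)}_{ij}\int\varphi(x_i+hy)F(y)F\Big(y+\frac{x_i-x_j}h\Big)dy .
\]
Replacing $\varphi(x_i+hy)$ by $\varphi(x_i)$ costs at most $ChMm_N^3$. With $\kappa(z)=\int F(y)F(y+z)dy$, we conclude that
\begin{equation}\label{reduce}
\E'\Big|Q(h)-\frac1N\sum_{i,j}\varphi(x_i)\,\xi_i\xi_j\Gamma^{(1)}_{ij}\,\kappa\Big(\frac{x_i-x_j}{u\ell}\Big)\Big|\le C\big(M^{-c}+N^{-1/4}\big).
\end{equation}

\noindent\textbf{IV. Fixed $u$.}
Fix $M$ as well. By Lemma \ref{lem:lln}(b), applied to the integrable variables $\sum_{j\in\mathbb Z}\xi_i\xi_j\Gamma_{ij}^{(1)}$, the indices $i$ with $\tau_i$ within $o(1)$ of $0$ or $1$ contribute $o_P(1)$. We may therefore let $j$ run over $\mathbb Z$ in \eqref{reduce}. Since $\wh\kappa=|\wh F|^2$, the same lemma shows that the double sum, divided by $N$, converges to
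\[
\Big(\int\varphi L\Big)\frac1{2\pi}\int|\wh F(\omega)|^2\sum_{k\in\mathbb Z}\E\Big[\xi_0\xi_k\Gamma^{(1)}_{0k}e^{-\omega^2|T_k|^{2H_1}/(2u^2)}\Big]d\omega .
\]
As $M\to\infty$, the inner sum increases to $S(\omega/u)$. This proves the claim for each $u$. By \eqref{equi}, it holds uniformly on compact subsets of $(0,\infty)$.

\medskip\noindent\textbf{V. Small $u$.}
For $u\le1$, take $M=u^{-1/2}$. Given the gaps, $|\kappa((x_0-x_k)/(u\ell))|$ has mean at most $Cu\,\xi_0^{-H_1}$ for $k\ge1$. The terms $i\ne j$ in \eqref{reduce} thus contribute at most
\[
Cu\sum_{k\ge1}\E\big[\xi_0^{1+H_2-H_1}\xi_k^{1+H_2}\big]\,\PP(\xi_1+\dots+\xi_{k-1}\le M)\le CuM=Cu^{1/2}.
\]
On the diagonal, replacing $\Gamma^{(1)}$ by $\Gamma$ costs at most $CM^{2H_2-2}$. Put $Q_0=\|F\|_2^2N^{-1}\sum_i\varphi(x_i)\xi_i^2\Gamma_{ii}$. Since $u\ge1/N$, we obtain $\E'|Q(u\ell)-Q_0|\le Cu^c$. On the range $2^{-n-1}\le u\le2^{-n}$, use a grid of relative mesh $\eta=2^{-cn/2}$ together with \eqref{equi}. This gives
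\[
\E'\sup|Q(u\ell)-Q_0|\le C\big(2^{-cn}/\eta+\eta^{1/4}\big),
\]
which is summable in $n$. Finally, $Q_0\to s_0\|F\|_2^2\int\varphi L$ by Lemma \ref{lem:lln}(b). This is also the limit as $u\to0$ of the main term in the statement, because $G(\omega/u)$ decreases to zero. Combined with IV, this proves the lemma.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:lower}}
\begin{proof}
For $t=2^{-n}$, let $O_t$ be the sum of the oscillations of $X$ over the dyadic subintervals of $[0,1]$ of length $t$. By scaling, $\E O_t=Ct^{H_1-1}$. The variable $O_t$ is a supremum of signed sums of increments over disjoint intervals. Since increments of $X$ are positively correlated, each such sum has variance at most $\operatorname{Var}X_1=1$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}O_t\le1$. Hence $C_X:=2+\sup_tt^{1-H_1}O_t$ is almost surely finite, by the Borel-Cantelli lemma.

Consider the dyadic $t\le1$ with $t^{H_1}\ge h\vee\bar\ell$. The graph of $X$ over $[0,1)$ meets at most $2/t+O_t/h\le C_Xt^{H_1-1}/h$ boxes of the grid with sides $t$ and $h$. If $\tau_j$ and $\tau_k$ lie in the same dyadic interval of length $t$, then $\Gamma_{jk}\ge c\rho\,\xi_j\xi_kt^{2H_2-2}$. The same bound holds with $t^{2H_2-2}$ summed over all such $t$, since the sum is geometric. For each $t$ we keep the pairs that lie in a common box, and we apply the Cauchy-Schwarz inequality over the boxes. This yields
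\[
W(h)\ge\frac{c\rho}{C_X}\Big(\sum_j\Delta_j\xi_j\one_{\{x_j\in J_0\}}\Big)^2\sum_tt^{H_1(\theta-1)} .
\]
The bracket is $\gtrsim_P1$ by Lemma \ref{lem:lln}(b). The last sum is at least $c\,v(h\vee\bar\ell)/\rho$ in each of the three regimes.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:small}}
\begin{proof}
Put $z=(Nh)^{-1/2}$, and let $\|\cdot\|$ be the norm of $L^2(J)$. For $h\le A\ell$ we have $h^\gamma=o(z)$. Hence \eqref{split} and Lemmas \ref{lem:lln}(c) and \ref{lem:energy} give
\begin{equation}\label{R}
\|R_h^F-F_h*\nu\|=o_P(z),\qquad\|R_h^F\|=O_P(z),\qquad F\in\cK_0 .
\end{equation}

\noindent\textbf{I. Integration by parts.}
The distributional derivative of $h\bar K_h$ is $\delta_0-K_h$. For a finite signed measure $m$ and a Lipschitz function $\psi$ with compact support, it follows that
\begin{equation}\label{ibp}
\int\psi\,dm=\int\psi\,(K_h*m)-\int h\psi'\,(\bar K_h*m).
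\end{equation}
Let $f$ be Lipschitz near $J$. Apply \eqref{ibp} to the pairs $(wf,\zeta)$ and $(wf\hat r_h,\mu)$, and subtract. The terms with $K_h$ cancel exactly, by the definition of $\hat r_h$. What remains is
\[
\mathcal J_h(f):=\sum_i\Delta_i(wf)(x_i)\big(Y_i-\hat r_h(x_i)\big)=-\int h(wf)'R_h^{\bar K}+\int wf\,(h\partial_x\hat r_h)\,(\bar K_h*\mu).
\]
We have $|w'|\le C|\chi|$ and $\|\bar K_h*\mu\|_\infty=o_P(1)$. By \eqref{deriv} and \eqref{R}, uniformly in $f$,
\begin{equation}\label{J}
\mathcal J_h(f)=-\int w\,hf'\,(\bar K_h*\nu)+o_P(z)\big(\|\chi f\|+\|hf'\|\big).
\end{equation}

\noindent\textbf{II. The derivative of the criterion.}
Put $e_i=Y_i-\hat r_h(x_i)$ and $p_i=\Delta_iK(0)/(hD_h(x_i))$. The leave-one-out residual is $e_i/(1-p_i)$. By Lemma \ref{lem:lln}, uniformly over the $i$ with $x_i\in J$,
\[
Nhp_i=\frac{\xi_iK(0)}{L(x_i)}(1+o_P(1)),\quad p_i=o_P(1),\quad h\partial_hp_i=-p_i(1+o_P(1)),\quad e_i=\epsilon_i+o_P(1).
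\]
Lemma \ref{lem:lln}(b), with $\varphi=w/L$, then gives
\begin{equation}\label{pen}
Nh\sum_i\Delta_iw(x_i)p_ie_i^2=K(0)s_0+o_P(1),\qquad Nh\sum_i\Delta_iw(x_i)p_i|e_i|=O_P(1).
\end{equation}
Let $f=h\partial_h\hat r_h$, so that $\sup_J|f|=o_P(1)$. Differentiating $\CV(h)=\sum_i\Delta_iw(x_i)e_i^2(1-p_i)^{-2}$ and using \eqref{pen}, we get
\[
Nh^2\,\CV'(h)=-2Nh\,\mathcal J_h(f)-2K(0)s_0+o_P(1).
\]
By \eqref{deriv} and \eqref{R}, we have $\|f\|=O_P(z)$ and, in $L^2(J)$,
\[
hf'=\frac{R_h^{\dot K'}-(h\partial_x\hat r_h)\,\dot K_h*\mu-f\,K_h'*\mu}{D_h}=\frac{\dot K_h'*\nu}{L}+o_P(z).
\]
Insert this into \eqref{J} and apply Lemma \ref{lem:energy} with $\varphi=w/L$. The Fourier transforms of $\dot K'$ and $\bar K$ are $-i\omega^2\partial_\omega\wh K$ and $i(1-\wh K)/\omega$. Therefore
\[
-2Nh\,\mathcal J_h(f)=-\frac1\pi\int\omega\,\partial_\omega\wh K(\omega)\,\big(1-\wh K(\omega)\big)S(\omega/u)\,d\omega+o_P(1).
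\]
After an integration by parts, the constant part $s_0$ of $S$ contributes $s_0(2K(0)-\|K\|_2^2)$. Hence $Nh^2\CV'(h)$ equals, up to $o_P(1)$,
\begin{equation}\label{dPhi}
-s_0\|K\|_2^2-\frac1\pi\int\omega\,\partial_\omega\wh K(\omega)\,\big(1-\wh K(\omega)\big)G(\omega/u)\,d\omega=u^2\Phi'(u).
\end{equation}
Differentiation of $\Phi$ under the integral is justified by Lemma \ref{lem:spec}, since $|\omega\partial_\omega\wh K|+|1-\wh K|\le C(1\wedge\omega^2)$.
\end{proof}

Integrating Proposition \ref{prop:small} in $u$ proves \eqref{limit}, which is used in the next proof.

\subsection*{Proof of Proposition \ref{prop:large}}
\begin{proof}
Fix $A$, and put $k=A\ell$ and $f=\hat r_h-\hat r_k$. All estimates below are uniform in $h\in\cH$ with $h\ge U_N\ell$. Let $\RSS(h)=\sum_i\Delta_iw(x_i)(Y_i-\hat r_h(x_i))^2$. Since $0\le p_i<1$,
\begin{equation}\label{pyth}
\CV(h)\ge\RSS(h)=\RSS(k)-2\mathcal J_k(f)+\int wf^2d\mu .
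\end{equation}
By \eqref{limit} and \eqref{pen},
\[
\RSS(k)=\CV(\ell)+\lambda\big(\Phi(A)-\Phi(1)-2K(0)s_0/A+o_P(1)\big).
\]
We next show that $\hat r_h$ is almost constant at the scale $k$. For $m=\mu$ and $m=\nu$, Lemma \ref{lem:spec} gives
\[
\E'\sup_{h\ge U_N\ell}\|k\,\partial_x(K_h*m)\|_2^2\le CA^2\lambda\int\frac{1+\omega^2}{(1+U_N^2\omega^2)^2}\,d\omega=o(\lambda).
\]
Also $(k/h)h^\gamma\le A\ell^\gamma=o(\sqrt\lambda)$. By \eqref{split} and \eqref{deriv}, $\|k\partial_x\hat r_h\|=o_P(\sqrt\lambda)$. By \eqref{R}, it follows that $kf'=-(K_k'*\nu)/L+o_P(\sqrt\lambda)$ in $L^2(J)$. We apply \eqref{J} and Lemma \ref{lem:energy} at the bandwidth $k$, and find
\[
-2\mathcal J_k(f)=\frac\lambda\pi\int\wh K(A\omega)\big(1-\wh K(A\omega)\big)S(\omega)\,d\omega+o_P(\lambda)+o_P(\sqrt\lambda)\|\chi f\| .
\]
Formula \eqref{ibp} at the bandwidth $k$, with $\psi=wf^2$, gives
\[
\int wf^2d\mu\ge\big(\min_JD_k\big)\|\chi f\|^2-o_P(\sqrt\lambda)\|\chi f\|-O_P(k).
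\]
Here $k=o(\lambda)$, and the quadratic term absorbs both linear terms at a cost of $o_P(\lambda)$. Substituting into \eqref{pyth} and collecting the terms in $s_0$ and in $G$, we obtain
\[
\frac{\CV(h)-\CV(\ell)}\lambda\ge\frac1{2\pi}\int\big(1-\wh K(A\omega)^2\big)G(\omega)\,d\omega-\frac{s_0\|K\|_2^2}A-\Phi(1)+o_P(1).
\]
By Fatou's lemma, the first two terms together exceed $a$ when $A$ is large.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:band}}
\begin{proof}
The function $\Phi$ is continuous. It tends to infinity as $u\to0$, and to $\Phi(\infty)$ as $u\to\infty$. We claim that $\inf\Phi<\Phi(\infty)$. This is clear if $\Phi(\infty)=\infty$. Otherwise, let $g$ be the inverse Fourier transform of $G$. It is a bounded mixture of centered Gaussian densities, with $\int g=G(0)=\infty$. Since $K_u$ and $g$ are even and unimodal, $K_u*g$ is largest at the origin. Hence $\int(K_u*K_u)g\le\int K_ug$, and
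\[
\Phi(\infty)-\Phi(u)=\int(2K_u-K_u*K_u)g-\frac{s_0\|K\|_2^2}u\ge\frac1u\Big(\int K(x/u)g(x)\,dx-s_0\|K\|_2^2\Big).
\]
The last integral increases to infinity with $u$. This proves the claim, so $\mathcal U$ is nonempty and compact.

By \eqref{dPhi} and dominated convergence, $u^2\Phi'(u)\to-s_0\|K\|_2^2$ as $u\to0$. Proposition \ref{prop:small} thus provides $u_0>0$ such that, with probability tending to one, $\CV$ is strictly decreasing on $[N^{-\alpha_1},u_0\ell]$. In that case $\hat h\ge u_0\ell$. Next, take $a$ strictly between $\min\Phi$ and $\Phi(\infty)$. Proposition \ref{prop:large} and \eqref{limit} show that $\hat h<U_N\ell$ with probability tending to one, for every sequence $U_N\to\infty$. So $\hat h/\ell=O_P(1)$. The locally uniform convergence \eqref{limit} now gives $\operatorname{dist}(\hat h/\ell,\mathcal U)\to0$.

For the Gaussian kernel, $-\omega\,\partial_\omega\wh K\,(1-\wh K)>0$ for $\omega\ne0$, and $G(\omega/u)$ is strictly increasing in $u$. By \eqref{dPhi}, $u^2\Phi'(u)$ is strictly increasing, so $\Phi$ has only one critical point.
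\end{proof}

\subsection*{Proof of Theorem \ref{thm:risk}}
\begin{proof}
Put $Z_h=K_h*\nu$ and $\|Z\|_*^2=\E[\int(w/L)Z^2\mid\cD]$. By the occupation formula, $\cL(h)=\int wL(\hat r_h-r)^2$. By \eqref{split},
\[
\cR(h)=(1+o_P(1))\|Z_h\|_*^2+\mathcal B(h),\qquad0\le\mathcal B(h)=O_P(h^{2\gamma}).
\]
If $x_j,x_k\in J_0$ and $|x_j-x_k|\le h$, then $\int w(x)K_h(x-x_j)K_h(x-x_k)dx\ge c/h$ for large $N$. All the $\Gamma_{jk}$ are positive, so Lemma \ref{lem:lower} gives
\begin{equation}\label{low}
\|Z_h\|_*^2\gtrsim_PW(h)\gtrsim_Pv(h\vee\bar\ell).
\end{equation}
In the other direction, Lemma \ref{lem:spec} gives, for $h_1\in\cH$,
\begin{equation}\label{up}
\E'\sup_{h\ge h_1}\|Z_h\|_2^2\le C\int\frac{N^{-1}+\rho(1+|\omega|)^{-\theta}}{(1+h_1^2\omega^2)^2}\,d\omega\le C\Big(\frac1{Nh_1}+v(h_1)\Big).
\end{equation}
This is $O(v(h_1))$ when $h_1\ge u_0\ell$. By Theorem \ref{thm:band}, $\mathcal B(\hat h)=o_P(\lambda)$. These bounds prove (ii) and the orders in (iii).

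Let $\theta<1$. Lemma \ref{lem:energy}, with $F=\wt F=K$ and $\varphi=w/L$, gives the expansion of $\cL(\hat h)$. The bounds at $N^{-\alpha_*}$ follow from \eqref{up}, and \eqref{low} gives $\cR(\hat h)\gtrsim_PN^{H_1-1-o(1)}$. Since $2\gamma\alpha_*>1-H_1$, part (i) follows.

Let $\theta>1$, so that $\lambda=o(\rho)$. By Lemma \ref{lem:spec}, both
\[
\E'\sup_{h\in\cH,\ h\ge u_0\ell}\|Z_h-Z_\ell\|_2^2\qquad\text{and}\qquad\E'\sup_{h\in\cH}\|K_h*Z_\ell-Z_\ell\|_2^2
\]
are at most $C\lambda+C\rho\int(1\wedge N^{-\alpha_0}|\omega|)^2(1+|\omega|)^{-\theta}d\omega=o(\rho)$. With \eqref{low}, the first bound gives $\cR(\hat h)=(1+o_P(1))\|Z_\ell\|_*^2$.

It remains to show that no bandwidth does better. Given $\eta>0$, choose a $\cD$-measurable Lipschitz function $\varphi$ with $(1-\eta)w/L\le\varphi\le w/L$. Since $K_h*Z_\ell=K_\ell*Z_h$, Jensen's inequality gives
\[
\int\varphi\,(K_h*Z_\ell)^2\le\int(K_\ell*\varphi)Z_h^2\le\int\frac wLZ_h^2+O_P(\ell)\|Z_h\|_2^2 .
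\]
Take conditional expectations, and use \eqref{up} and $\ell=o(\rho)$. We get $\|Z_h\|_*^2\ge(1-\eta)\|Z_\ell\|_*^2-o_P(\rho)$ uniformly on $\cH$. As $\eta$ is arbitrary, (iii) follows.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:block}}
\begin{proof}
Here $h$ ranges over the $O(\log N)$ powers of $2$ in $\cH$. Write $\tilde r_{h,i}=\sum_jq_{ij}Y_j$. By Lemma \ref{lem:lln}(a), uniformly over $j$ and over the $i$ with $x_i\in J$,
\begin{equation}\label{q}
q_{ij}=(1+o_P(1))\,\frac{\Delta_jK_h(x_i-x_j)}{L(x_i)}\,\one\{|\tau_i-\tau_j|>b_N\}.
\end{equation}
Put $\wt\cR(h)=\E[\wt\cL(h)\mid\cD]$ and $\mathcal M(h)=\sum_{i,j}\Delta_iw(x_i)q_{ij}\Gamma_{ij}$. The squared bias in $\wt\cR(h)$ is $O_P(h^{2\gamma})$, and its variance part is
\[
\sum_{j,k}\Gamma_{jk}\sum_i\Delta_iw(x_i)q_{ij}q_{ik}.
\]
For the pairs $(j,k)$ counted in $W(h)$, the inner sum is $\gtrsim_P\Delta_j\Delta_k/h$, by \eqref{q} and Lemma \ref{lem:lln}(a) with $F=\one_{[-1,1]}$. Hence
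\begin{equation}\label{low2}
\wt\cR(h)\gtrsim_Pv(h\vee\bar\ell)\ge N^c\rho .
\end{equation}

\noindent\textbf{I. Reduction to conditional means.}
Consider the vectors $U_i=\chi(x_i)\epsilon_i$ and $V_i=\chi(x_i)(\tilde r_{h,i}-r(x_i))$. They are jointly Gaussian given $\cD$, and
\[
\wt\CV(h)=|U|_\Delta^2+|V|_\Delta^2-2\langle U,V\rangle_\Delta .
\]
We have $\max_i\sum_j\Delta_j\Gamma_{ij}\le Cm_N^2\rho$. By \eqref{q} and Schur's test, the matrix $(\chi(x_i)q_{ij})$ has norm $O_P(1)$ for $|\cdot|_\Delta$. So the covariance operators of $U$ and $V$ have norm $O_P(m_N^2\rho)$. The conditional variances of $|V|_\Delta^2$ and $\langle U,V\rangle_\Delta$ are therefore $O_P(m_N^2\rho)\wt\cR(h)$. By \eqref{low2}, Chebyshev's inequality and a union bound,
\begin{equation}\label{blockCV}
\wt\cL(h)=(1+o_P(1))\wt\cR(h),\qquad\wt\CV(h)-|U|_\Delta^2=(1+o_P(1))\wt\cR(h)-2\mathcal M(h).
\end{equation}
Given the gaps, $K_h(x_i-x_j)$ has mean at most $(h\vee|\tau_i-\tau_j|^{H_1})^{-1}$. Moreover,
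\begin{equation}\label{cont}
\Delta_i\Delta_j\Gamma_{ij}\le Cm_N^2\rho\int_{\tau_i}^{\tau_{i+1}}\!\!\int_{\tau_j}^{\tau_{j+1}}|s-t|^{2H_2-2}ds\,dt ,
\end{equation}
and $m_N/N=o(b_N)$. Markov's inequality and a union bound now give
\begin{equation}\label{M}
\mathcal M(h)\le O_P(m_N^2\log N)\,\rho\int_{b_N/2}^1\frac{t^{2H_2-2}}{h\vee t^{H_1}}\,dt\le O_P(m_N^2\log N)\,v\big(h\vee b_N^{H_1}\big).
\end{equation}

\noindent\textbf{II. A deterministic bandwidth $h\ge\bar\ell$.}
Let $\psi=\sqrt{w/L}$, and put
\[
\mathcal E_\psi(h)=\sum_{j,k}\Delta_j\Delta_k\Gamma_{jk}\,\psi(x_j)\psi(x_k)K_h(x_j-x_k)=\frac1{2\pi}\int e^{-h^2\omega^2/2}\,\E\big[|\wh{\psi\nu}(\omega)|^2\mid\cD\big]d\omega .
\]
Define $\mathcal E_1$ in the same way, with $1$ in place of $\psi$. Both are nonincreasing in $h$. By Lemmas \ref{lem:spec} and \ref{lem:lower}, $\mathcal E_1(h)=O_P(v(h))$ and $\mathcal E_\psi(h)\gtrsim_Pv(h)$.

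In the variance part of $\wt\cR(h)$, use \eqref{q}, drop the indicators, and apply
\[
K_h(x-y)K_h(x-y')=K_{\sqrt2h}(y-y')\,K_{h/\sqrt2}\big(x-\tfrac{y+y'}2\big).
\]
By Lemma \ref{lem:lln}(a), $\int(w/L^2)(x)K_{h/\sqrt2}(x-y)\mu(dx)=\psi(y)^2+o_P(1)$ uniformly in $y$. Pairs with $|x_j-x_k|>h\log N$ contribute less than any negative power of $N$, and $\psi$ is uniformly continuous. The variance part is thus at most $\mathcal E_\psi(\sqrt2h)+o_P(v(h))$, and
\begin{equation}\label{Rup}
\wt\cR(h)\le\mathcal E_\psi(h)+o_P(v(h))+O_P(h^{2\gamma}).
\end{equation}
In the same way we may replace $\psi(x_i)^2$ by $\psi(x_i)\psi(x_j)$ in $\mathcal M(h)$. By \eqref{cont}, the deleted pairs contribute $O_P(m_N^2\rho\,b_N^{2H_2-1}/h)$ to $\mathcal E_\psi(h)$. Therefore
\begin{equation}\label{Mlow}
\mathcal M(h)=\mathcal E_\psi(h)+o_P(v(h))+O_P\Big(m_N^2\,v(h)\big(b_N^{H_1}/h\big)^\theta\Big).
\end{equation}

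\noindent\textbf{III. Conclusion.}
Suppose that $\beta H_1<\alpha_*$. By \eqref{M}, $\max_h\mathcal M(h)=o_P(N^{-2\gamma\alpha_*})$. Compare $\tilde h$ with a power of $2$ of order $N^{-\alpha_*}$. Then \eqref{blockCV} and \eqref{Rup} give (ii).

Suppose that $\beta H_1>\alpha_*$. Fix $0<\eta<\beta H_1-\alpha_*$, and let $h_1$ be a power of $2$ of order $N^{-\beta H_1+\eta}$. At $h_1$, the last terms in \eqref{Rup} and \eqref{Mlow} are $o_P(v(h_1))$. Hence $\wt\CV(h_1)-|U|_\Delta^2\le-(1+o_P(1))\mathcal E_\psi(h_1)$. Since $\tilde h$ is a minimizer, \eqref{blockCV} and \eqref{M} give
\[
v(h_1)+\wt\cR(\tilde h)=O_P\big(\mathcal M(\tilde h)\big)=O_P(m_N^2\log N)\,v\big(\tilde h\vee b_N^{H_1}\big).
\]
The function $v$ is a multiple of a negative power of $h$. The bound on $v(h_1)$ thus forces $\tilde h\le N^{-\beta H_1+\eta+o_P(1)}$. The bound on $\wt\cR(\tilde h)$, together with \eqref{low2} and $\beta<1$, forces $\tilde h\ge N^{-\beta H_1+o_P(1)}$. As $\eta$ is arbitrary, $\tilde h=N^{-\beta H_1+o_P(1)}$. The upper and lower bounds on $\wt\cR(\tilde h)$ then give $\wt\cR(\tilde h)=N^{o_P(1)}v(N^{-\beta H_1})$. By \eqref{blockCV} and $v(N^{-\alpha_*})=N^{-2\gamma\alpha_*}$, this is (i).
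\end{proof}

Table \ref{tab} evaluates the theorems at the Hurst indices used in the simulations of \citet{RST}. Leave-one-out selects the same exponent in all three rows, and the damage is greatest where the memory is weakest.

\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\hline
$H_2$ & Limit of $\hat\alpha$ & Order of error at $\hat h$ & Attainable error bound & Critical block length\\ \hline
0.60 & 0.55 & $N^{-0.450}$ & $N^{-0.607}$ & $N^{-0.552}$\\
0.75 & 0.55 & $N^{-0.450}$ & $N^{-0.478}$ & $N^{-0.435}$\\
0.90 & 0.55 & $N^{-0.200}$ & $N^{-0.200}$ & no block needed\\ \hline
\end{tabular}
\caption{Squared errors for $H_1=0.55$ and a locally Lipschitz regression function. The exponents are computed from Theorems \ref{thm:band}--\ref{thm:block} and rounded.}\label{tab}
\end{table}

\end{document}
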